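# How Much Gossip Does Tracking Need? A Data-Rate Theorem for Time-Varying GP Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ agents tracks the maximizer of a shared Gaussian process (GP) reward that drifts at rate $\epsilon$. Each agent may broadcast one packet every $t_g$ rounds on average, and a packet reaches $N_{\rm in}$ other agents on average. For the squared exponential kernel and Matérn kernels with $\nu\ge 5/2$, in every dimension, we show that the optimal regret per agent and round is, up to logarithmic factors,

$$\epsilon+\min\Big\{\epsilon^{1/3},\ \frac{\epsilon t_g}{N_{\rm in}}+\Big(\frac{\epsilon(1+\epsilon t_g)}{N}\Big)^{1/3}\Big\}.$$

The lower bound allows packets of unlimited size and data-dependent transmission times, so that silence can carry information. The upper bound uses packets of logarithmic length and concentrates exploration on the agents that are about to speak. For the squared exponential kernel, a periodic schedule with staggered phases suffices. With one packet per agent every $1/\epsilon$ rounds, a large team then attains regret $\tilde O(\epsilon)$. On the same budget, every protocol with common gossip rounds has regret $\Omega(\epsilon^{1/3})$, as if it did not communicate.

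## 1 Introduction

When a reward is static, a team can learn it and then fall almost silent. When the reward drifts, every shared observation eventually becomes obsolete, and communication is a permanent cost. The designer of a robot team or an acoustic sensor network therefore needs to know how much tracking accuracy a given packet rate can buy.

The X-KB-UCB paper (Anonymous, 2026) formulates this setting for GP bandits with Markov drift. Its experiments vary the number of agents, the gossip period and the expected number of received packets, and show that gossip helps. Its theory leaves the size of the benefit open. For the squared exponential (SE) kernel, its bound is of order $\epsilon^{1/6}$ per observation up to logarithms, does not decrease with the number of agents, and has no matching lower bound.

We determine the optimal dependence on all three parameters, over all policies and transmission schedules. Our contributions are the following.

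1. **A lower bound for every protocol (Theorem 1).** Limited communication imposes two separate costs. Agents must hear news often enough, which costs $\epsilon t_g/N_{\rm in}$. Enough different agents must also speak, which costs $(\epsilon^2t_g/N)^{1/3}$ however long their packets are.
2. **A matching protocol (Theorem 2).** A few *scouts* explore intensively and pool their measurements over the lossy channel, while the other agents exploit. The effective team size is $N/(1+\epsilon t_g)$.
3. **The value of staggering (Theorem 3).** For the SE kernel, the optimal rate is attained with the period and message format of X-KB-UCB once the agents' gossip phases are spread out. Common phases can lose a polynomial factor.

Section 2 discusses earlier work, and Section 3 gives the model. Section 4 describes the protocol. Section 5 states the guarantees, Section 6 draws their consequences, and Section 7 concludes. All proofs are in the appendix.

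## 2 Related Work

**Time-varying GP bandits.** Bogunovic et al. (2016) introduced the drift model. For one agent they proved per-round regret $\Omega(\epsilon)$ and, for the SE kernel, $\tilde O(\epsilon^{1/6})$. The best upper bound we know for that kernel is $\tilde O(\epsilon^{1/4})$, due to Mandl & Kekkonen (2026). Parker-Holder et al. (2020) treat centralized batches. Our formula contains the isolated and centralized rates as endpoints, and our subject is the curve between them.

**Bandits with limited communication.** In static problems, worst-case centralized regret requires communication at least linear in $N$ (Wang et al., 2020; Amani et al., 2023). Pavlovic et al. (2024) obtain order-optimal static kernel regret with sublinear communication. Peng (2026) bounds the cost of certifying and propagating switches among finitely many arms. These works do not give regret as a function of a sustained packet rate. In our setting, far fewer than $N$ packets can suffice to renew the team's estimate.

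**Estimation under communication constraints.** Our two costs are analogues of data-rate limits in control (Tatikonda & Mitter, 2004) and of the CEO problem (Berger et al., 1996; Kostina & Hassibi, 2021). Here, however, agents choose their measurements and pay for them in regret. We use the Fisher-information approach of Barnes et al. (2020) and the product structure of transcripts, as in Braverman et al. (2016). Those bounds count bits, whereas ours counts speakers, in the spirit of the revealment inequality of Schramm & Steif (2010).

**Other techniques.** Lower bounds through the van Trees inequality (Gill & Levit, 1995) and cube-root tracking rates are familiar from dynamic pricing (Keskin & Zeevi, 2014; 2017). Our protocol draws on domain shrinking (de Freitas et al., 2012; Scarlett, 2018) and randomized gossip averaging (Boyd et al., 2006). Lemma 1 uses Gaussian smoothing of a maximum, as in Abernethy et al. (2014).

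## 3 Problem and Notation

There are $N\ge2$ agents, and the domain is $D=[0,1]^d$. In round $t$, agent $a$ chooses $x_{a,t}\in D$ and observes

$$y_{a,t}=f_t(x_{a,t})+\varsigma_{a,t},\qquad \varsigma_{a,t}\overset{\rm i.i.d.}{\sim}\mathcal N(0,\sigma^2),\quad\sigma>0.$$

It may then broadcast finitely many packets. Each packet from $b$ reaches $a$ before the next round with probability $P(a,b)$, independently across packets and receivers. Losses are not reported. The gossip matrix is *uniform* if $P(a,b)=p>0$ for all $a\neq b$. In that case $N_{\rm in}=p(N-1)$, the parameter called $N_a$ in Anonymous (2026).

A protocol has **budget** $t_g\in\mathbb N$ if every agent satisfies

$$\limsup_{T\to\infty}\frac1T\,\mathbb E[\text{number of packets it sends in rounds }1,\dots,T]\le\frac1{t_g}.$$

It is **periodic** if each agent has a fixed phase modulo $t_g$, sends at most one packet in rounds of that phase, and sends none otherwise. It is **synchronous** if, in addition, all phases agree. X-KB-UCB is synchronous.

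Let $x_t^*$ maximize $f_t$, and put $\Delta_t(x)=f_t(x_t^*)-f_t(x)$. Each agent is charged for its own actions:

$$R_a=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,\Delta_t(x_{a,t}),\qquad \bar R=\frac1N\sum_aR_a .$$

The model parameters are known. Constants $c,C,\epsilon_0>0$ depend only on $d$, $\sigma$ and the kernel, and we assume $0<\epsilon\le\epsilon_0$. Set $L=\log(N/\epsilon)$, and write $A\lesssim B$ for $A\le CL^CB$. An event is *negligible* if its probability is at most $C(N/\epsilon)^Ce^{-cL^2}$.

### 3.1 Reward model

**Assumption 1.** With $\rho=\sqrt{1-\epsilon}$ and independent $g_t\sim\mathcal{GP}(0,k)$, the rewards are $f_0=g_0$ and $f_t=\rho f_{t-1}+\sqrt\epsilon\,g_t$.

**Assumption 2.** The kernel $k$ is SE, or Matérn with $\nu\ge5/2$, with unit variance and a fixed lengthscale.

We use the following standard facts about $f\sim\mathcal{GP}(0,k)$ (Adler & Taylor, 2007; Bogachev, 1998).

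* **(F1)** The spectral measure has a positive continuous density and gives mass at most $Cu^{-5}$ to $\{|\omega|>u\}$. Also $\nabla f(x)\sim\mathcal N(0,\kappa I)$ for some $\kappa>0$.
* **(F2)** Sample paths are $C^2$, and $\Pr(\|f\|_{C^2(D)}>u)\le Ce^{-cu^2}$.
* **(F3)** Every polynomial is a $C^2(D)$-limit of elements of the reproducing kernel Hilbert space $\mathcal H_k$. By the Gaussian support theorem, every $C^2$ ball around a polynomial therefore has positive probability.

For (F3), multiply the polynomial by $\chi(\delta x)$, where $\chi(0)=1$ and $\hat\chi$ is smooth with compact support. The product lies in $\mathcal H_k$ by (F1) and converges as $\delta\to0$.

## 4 The Scout Protocol

Assume that $P$ is uniform. The protocol takes a target regret $r=8^{-J}$, with $J$ a nonnegative integer, such that

$$r\ge\epsilon,\qquad Nr^3\ge3^d\epsilon. \tag{1}$$

Let $\tau$ be the power of two in $[r/\epsilon,2r/\epsilon)$. Define

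$$h_j=2^{-j},\qquad \tau_j=\frac{\tau}{h_j},\qquad n_j=\frac1{rh_j^2},\qquad q_j=\min\{n_j,\tau_j\},\qquad m_j=\frac{n_j}{q_j}.$$

Note that $h_J^3=r$.

### 4.1 Arm selection

Partition $D$ into closed dyadic cubes of side $h_j$. Each has $3^d$ nodes on the grid of spacing $h_j/2$. Let $\mathcal I_j$ be continuous piecewise tensor-quadratic interpolation at these nodes, with nodal basis $\psi_{j,z}$, and put $\mathcal I_{-1}=0$. Then

$$\mathcal I_jf-\mathcal I_{j-1}f=\sum_zc_{j,z}(f)\,\psi_{j,z},\qquad c_{j,z}(f)=f(z)-\mathcal I_{j-1}f(z).$$

The function $\psi_{j,z}$ vanishes on every level-$j$ cube that does not contain $z$, and

$$\operatorname{Lip}\Big(\sum_z\alpha_z\psi_{j,z}\Big)\le\frac C{h_j}\max_z|\alpha_z|. \tag{2}$$

Each coefficient has the form $\sum_{x\in X}w_xf(x)$, where $|X|\le 3^d+1$, $|w_x|\le C$, and $X$ lies within distance $Ch_j$ of $z$. To *probe* it, an agent draws $x$ uniformly from $X$, plays $x$, and multiplies the reward by $|X|w_x$. Given $f_t$, the result is unbiased for $c_{j,z}(f_t)$.

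The team maintains families $\mathcal Q_j$ of active cubes, whose unions satisfy $D=D_0\supseteq D_1\supseteq\cdots$. It holds estimates $\hat c_{j,z}$ at the nodes of active cubes. Its surrogate on $D_j$ is $\hat f_j=\sum_{i\le j}\sum_z\hat c_{i,z}\psi_{i,z}$.

Call coordinate $i$ *free* for a cube if the cube meets neither $\{x_i=0\}$ nor $\{x_i=1\}$. A child $Q$ of a cube in $\mathcal Q_j$ enters $\mathcal Q_{j+1}$ if some $x\in Q$ satisfies

$$\hat f_j(x)\ge\max_{D_j}\hat f_j-\sqrt d\,\lambda h_j,\qquad |\partial_i\hat f_j(x)|\le\lambda h_j\ \text{ for every free }i. \tag{3}$$

Derivatives refer to the polynomial piece on $Q$. The threshold $\lambda=CL^C$ is fixed in equation (16).

### 4.2 Cross-agent averaging

Transmitted numbers are clipped to modulus $(N/\epsilon)^2$ and rounded to multiples of $\epsilon^2$. A number and its identifying labels take $O(L)$ bits.

In an **exchange**, $m$ agents send their current numbers in $M\ge L^2/p$ packets in total, equally many each. Every agent then replaces its number by the mean of two received packets, chosen uniformly without replacement, or by zero if it received fewer than two. A sender counts each of its own packets as received with probability $p$.

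A **run** consists of $G=\lceil\log_2N\rceil$ successive exchanges. Each has a set of $m$ senders fixed in advance, and these sets may differ.

To **pool** their numbers, $m$ agents perform $\lceil L^2\rceil$ independent runs in parallel, with themselves as senders and with the smallest admissible $M$. The first of them takes the median of its results and broadcasts it $\lceil L^2/p\rceil$ times. Pooling takes $G+1$ rounds and $\lesssim m+1/p$ packets.

Work is organized in cycles. Put $H=2(J+1)(\tau_J+G+1)$. A cycle has $J+1$ stages of $H$ rounds, followed by a service period of $(J+1)H$ rounds. A new cycle starts every $(J+1)H$ rounds and uses only its own data, so at most two cycles overlap.

Assign one residue class of rounds modulo $2(J+1)$ to each pair of cycle parity and level. A level-$j$ *epoch* consists of $\tau_j$ successive rounds of its class.

> **Algorithm 1** (one cycle)
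>
> Set $\mathcal Q_0=\{D\}$. For stages $j=0,\dots,J$:
>
> 1. If $|\mathcal Q_j|>h_j/r$, *abort*: stop this cycle's probing and refinement, and recommend a fixed point of $D_j$ during its service period.
> 2. Otherwise start level-$j$ epochs, which continue until the cycle ends. In each epoch, for each node $z$ of a cube in $\mathcal Q_j$, let $m_j$ scouts make $q_j$ probes each and pool their sample means. The result replaces $\hat c_{j,z}$.
> 3. At the end of the stage, if $j<J$, form $\mathcal Q_{j+1}$ by (3).
>
> During service, unless the cycle aborted, recommend a maximizer of the current $\hat f_J$ over $D_J$.

An agent that is not probing plays the recommendation of the cycle in service, or any arm before the first service period. Agent labels shift cyclically by one after every second cycle. Each agent follows these rules using its own copies of the estimates, which are initially zero.

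The probing jobs fit into an epoch. By (1), they require at most $3^d(h_j/r)n_j\le N\tau_j$ pulls, and the job length $q_j$ divides $\tau_j$. If $m_j>1$, each job fills an agent's epoch, so the scouts are distinct.

**Discussion.** Regret $r$ calls for about $1/r$ informative samples every $r/\epsilon$ rounds. One agent can collect only $r/\epsilon$ of them in that time. Hence about $\epsilon/r^2$ agents must report, which amounts to $\epsilon^2/r^3$ packets per round. Finer levels need more samples but can be refreshed less often. Our choice of $\tau_j$ makes $n_j/\tau_j^2$ the same at every level.

## 5 Theoretical results

We first state three lemmas. The first two serve the upper bounds, and the third serves the lower bound.

### 5.1 Stability of the maximizer

A surrogate whose error is $\eta$-Lipschitz loses only $O(\eta^2)$ in expectation. No condition on curvature, competing peaks or boundary maxima is needed.

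**Lemma 1.** *For every $t$ and $\eta>0$,*

$$\mathbb E\sup\{\Delta_t(x):x\in D,\ \Delta_t(x)\le\eta|x-x_t^*|\}\le C\eta^2 .$$

### 5.2 Averaging through packet loss

Delivering $m$ numbers to one receiver by repetition would cost about $m/p$ packets. Their mean can be delivered, to within its own sampling error, with about $m+1/p$.

**Lemma 2.** *Suppose the $m$ inputs of a run have mean $\mu$, empirical variance $V$, and modulus at most $(N/\epsilon)^2/2$. Any given agent ends within $\sqrt{8V/m}+G\epsilon^2$ of $\mu$ with probability at least $2/3$.*

### 5.3 Information carried by silence

Let agents $b=1,\dots,N$ hold independent data $\xi_b$. In each of finitely many rounds, each agent announces a message or stays silent, as a function of its data and the earlier transcript. Data and messages take values in standard Borel spaces. Let $\Pi$ be the full transcript, and let $\xi_{-b}$ denote the data of all agents but $b$.

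**Lemma 3.** *Let $S_b$ be functions of $(\xi_b,\Pi)$ such that $\mathbb E[S_bS_{b'}]=0$ for $b\ne b'$ and $\mathbb E[e^{uS_b}\mid\xi_{-b}]\le e^{\gamma u^2/2}$ for all real $u$. Fix an agent $a$, and let $K$ be the number of other agents that ever speak. Then*

$$\mathbb E\Big[\Big(\mathbb E\Big[\sum_bS_b\,\Big|\,\Pi\Big]\Big)^2\Big]\le\mathbb E S_a^2+\gamma\,(3L\,\mathbb EK+4\epsilon).$$

When the $S_b$ are scores, the left side is the Fisher information of the transcript.

### 5.4 Main theorems

Assumptions 1 and 2 are in force. Define

$$\Phi=\epsilon+\min\Big\{\epsilon^{1/3},\ \frac{\epsilon t_g}{N_{\rm in}}+\Big(\frac{\epsilon(1+\epsilon t_g)}N\Big)^{1/3}\Big\}.$$

**Theorem 1 (lower bound).** *Let $P$ be any gossip matrix with $\sum_{b\ne a}P(a,b)\le N_{\rm in}$ for all $a$. Every protocol with budget $t_g$, even with unlimited packet size and shared randomness, satisfies*

$$\bar R\ge c\Big[\epsilon+\min\Big\{\epsilon^{1/3},\ \frac{\epsilon t_g}{N_{\rm in}}+\Big(\frac\epsilon N\Big)^{1/3}+\Big(\frac{\epsilon^2t_g}{NL}\Big)^{1/3}\Big\}\Big]\ge\frac{c\,\Phi}{L^{1/3}} .$$

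*Every synchronous protocol also satisfies $\bar R\ge c\min\{\epsilon^{1/3},\epsilon t_g\}$.*

**Theorem 2 (upper bound).** *Let $P$ be uniform. For all $N$, $p$ and $t_g$, there is a protocol with budget $t_g$, packets of $O(L)$ bits and no shared randomness for which*

$$\max_aR_a\le CL^C\,\Phi .$$

This protocol meets its budget on average and may send packets in bursts. For the SE kernel, bursts are unnecessary.

**Theorem 3 (periodic gossip).** *For the SE kernel and uniform $P$, a periodic protocol attains $\max_aR_a\le CL^C\Phi$. Its packets can be either $O(L)$-bit strings or the sender's latest tuple $(x_{a,t},y_{a,t},t)$.*

In the tuple version, the message is encoded in the trailing digits of the arm.

**Baselines.** As $t_g\to\infty$, the rate becomes $\epsilon^{1/3}$, that of isolated agents. With $t_g=p=1$ and unlimited packets, the team can simulate a central planner, and the rate is $\epsilon+(\epsilon/N)^{1/3}$.

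## 6 Effect of the System Parameters

We report no experiments. The following consequences of the theorems hold up to powers of $L$.

**Total traffic.** Take $p=1$, and let $B=N/t_g$ be the number of packets per round in the whole network. The optimal regret is $(\epsilon/N)^{1/3}$ plus the term in the table.

| Traffic | Regret term | Limiting factor |
|---|---|---|
| $B\le\epsilon^{2/3}$ | $\epsilon^{1/3}$ | Gossip is too rare to help |
| $\epsilon^{2/3}\le B\le\epsilon^{1/2}$ | $\epsilon/B$ | Age of the latest packet |
| $\epsilon^{1/2}\le B\le1/\epsilon$ | $(\epsilon^2/B)^{1/3}$ | Number of recent speakers |
| $B\ge1/\epsilon$ | $\epsilon$ | One round of drift |

**Gossip period.** Fix $\alpha>0$, and let $\epsilon^{-\alpha}\le N\le\epsilon^{-2}$. Centralized regret is attainable if and only if

$$t_g\lesssim\min\big\{\epsilon^{-1},\ N_{\rm in}\,\epsilon^{-2/3}N^{-1/3}\big\}.$$

For $p=1$, the necessary and sufficient traffic is therefore $\epsilon^{2/3}N^{1/3}+\epsilon N$. Synchronous protocols need at least $\epsilon^{2/3}N^{4/3}$.

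**Gossip phases.** Take the SE kernel, $p=1$, $t_g=\lceil1/\epsilon\rceil$ and $N=\lceil\epsilon^{-2}\rceil$. Staggered periodic gossip attains regret $\tilde O(\epsilon)$. Every synchronous protocol, including X-KB-UCB, has regret $\Omega(\epsilon^{1/3})$.

## 7 Conclusion

We have characterized, up to logarithms, the trade-off between regret and packet rate for a team tracking a smooth GP reward. Communication limits tracking through the age of an agent's information and through the number of recent speakers. Long packets and signalling by silence gain at most logarithmic factors over our protocol, while the choice of who explores and when they speak can gain polynomial factors.

We have not optimized the logarithms, whose exponent depends on $d$. Strictly periodic schedules for Matérn kernels, smoothness below $5/2$, unknown drift, and matching upper bounds for nonuniform gossip matrices are not settled here.

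## A Appendix

### A.1 Proof of Lemma 1

Drop the index $t$. The supremum is at most $\eta\sqrt d$, so we may assume $\eta\le1$.

By (F3), choose $\varphi_1,\dots,\varphi_d\in\mathcal H_k$ with $\operatorname{Lip}(\varphi_i-x_i)\le1/(2\sqrt d)$. For every $x$, one of the $2d$ functions $\varphi=\pm4\sqrt d\,\eta\varphi_i$ satisfies $\varphi(x)-\varphi(x^*)\ge2\eta|x-x^*|$. Put

$$\Xi_\varphi=\max(f+\varphi)+\max(f-\varphi)-2\max f\ \ge0 .$$

Evaluate the first maximum at $x$ and the second at $x^*$. If $\Delta(x)\le\eta|x-x^*|$, this gives

$$\Xi_\varphi\ge2\eta|x-x^*|-\Delta(x)\ge\Delta(x).$$

The supremum is therefore at most $\sum_\varphi\Xi_\varphi$.

Let $u=\|\varphi\|_{\mathcal H_k}\le C\eta$. By the Cameron–Martin formula, the laws of $f\pm\varphi$ have densities $e^{\pm uZ-u^2/2}$ with respect to the law of $f$, where $Z$ is standard normal. Cauchy–Schwarz gives

$$\mathbb E\,\Xi_\varphi=2\,\mathbb E\big[(\max f)(e^{-u^2/2}\cosh(uZ)-1)\big]\le C\sqrt{\cosh(u^2)-1}\le C\eta^2. \qquad\square$$

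### A.2 Proof of Lemma 2

Consider an ideal run without rounding, in which an agent that receives fewer than two packets is handed a uniformly random pair. By a Chernoff bound, this help is needed with probability at most $NGe^{-L^2/8}\le1/12$. If it is not needed, the real and ideal values differ by at most $G\epsilon^2$, since averaging does not amplify errors and no clipping occurs.

By symmetry, in the ideal run the agents use independent, uniformly distributed pairs of packets. Let $\mu_g$ and $V_g$ be the mean and empirical variance of the senders' values in exchange $g$. Given the past, the new values are independent, with mean $\mu_g$ and variance at most $V_g/2$. Thus $(\mu_g)$ is a martingale, and

$$\mathbb EV_{g+1}\le\tfrac12\mathbb EV_g,\qquad \mathbb E(\mu_{g+1}-\mu_g)^2\le\frac{\mathbb EV_g}{2m}.$$

An agent's final value $Y$ consequently satisfies $\mathbb E(Y-\mu)^2\le V/m+2^{-G}V\le2V/m$. By Chebyshev's inequality, $|Y-\mu|\le\sqrt{8V/m}$ with probability at least $3/4$. Subtracting $1/12$ proves the claim. $\square$

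### A.3 Proof of Lemma 3

The $\xi_b$ are conditionally independent given $\Pi$. This follows by induction over the transcript: revealing a message or a silence of agent $b$ changes only the $b$-th factor of the conditional law. Consequently

$$\bar S_b:=\mathbb E[S_b\mid\Pi]=\mathbb E[S_b\mid\Pi,\xi_{-b}],\qquad \mathbb E[\bar S_b\bar S_{b'}]=\mathbb E[S_bS_{b'}]=0\quad(b\ne b').$$

The quantity to be bounded is thus $\sum_b\mathbb E\bar S_b^2$. Jensen's inequality gives $\mathbb E\bar S_a^2\le\mathbb ES_a^2$. Fix $b\ne a$, and let $A\in\sigma(\Pi)$ be the event that $b$ speaks.

*When $b$ speaks.* Since $\Pr(S_b^2>u)\le2e^{-u/(2\gamma)}$,

$$\mathbb E[\bar S_b^2\mathbf 1_A]\le\mathbb E[S_b^2\mathbf 1_A]\le2\gamma L\Pr(A)+\mathbb E(S_b^2-2\gamma L)_+\le2\gamma L\Pr(A)+4\gamma e^{-L}.$$

*When $b$ is silent.* On $A^c$, the transcript equals the one obtained by muting $b$, which is a function of $\xi_{-b}$. Hence $\bar S_b$ equals some function $\zeta$ of $\xi_{-b}$ on $A^c$.

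Put $q=\Pr(A\mid\xi_{-b})$. Given $\xi_{-b}$, the variable $S_b$ has mean zero and variance at most $\gamma$. Therefore

$$|\zeta|(1-q)=\big|\operatorname{Cov}(S_b,\mathbf 1_{A^c}\mid\xi_{-b})\big|\le\sqrt{\gamma q(1-q)} .$$

It follows that $\mathbb E[\bar S_b^2\mathbf 1_{A^c}]=\mathbb E[\zeta^2(1-q)]\le\gamma\Pr(A)$.

Add the two bounds and sum over $b\neq a$, using $L\ge1$ and $Ne^{-L}=\epsilon$. $\square$

### A.4 Theorem 1 (lower bound)

#### A.4.1 A van Trees inequality with bounded loss

**Lemma 4.** *Let $\theta\sim\mathcal N(0,v)$. Consider finitely many observations $Y_i=\alpha_i+\theta u_i+\varsigma_i$, where $\alpha_i$ and $u_i$ are functions of earlier observations, the $u_i$ are bounded, and the $\varsigma_i$ are independent $\mathcal N(0,\sigma^2)$ noise. Put $S=\sigma^{-2}\sum_iu_i\varsigma_i$. Let $\hat\theta$ be a function of the observations, and let $\mathcal V$ be a $\sigma$-field for which $\theta$ and $\hat\theta$ are measurable. Then*

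$$\mathbb E\min\{1,(\hat\theta-\theta)^2/v\}+v\,\mathbb E\big[(\mathbb E[S\mid\mathcal V])^2\big]\ge\tfrac18 .$$

*Proof.* Call the two terms $\ell$ and $\iota$, and put $W=(\hat\theta-\theta)/\sqrt v$. The logarithmic $\theta$-derivative of the joint density of $(\theta,Y)$ is $S-\theta/v$. Integration by parts in $\theta$ gives

$$\mathbb E\cos W=\mathbb E\big[\sin W\cdot(\sqrt v\,S-\theta/\sqrt v)\big].$$

We may replace $S$ by $\mathbb E[S\mid\mathcal V]$, which is uncorrelated with $\theta$. Since $\cos W\ge1-2\min\{1,W^2\}$ and $\sin^2W\le\min\{1,W^2\}$, Cauchy–Schwarz yields

$$1-2\ell\le\sqrt{\ell(1+\iota)}.$$

This fails if both $\ell$ and $\iota$ are below $1/8$. $\square$

#### A.4.2 Proof of Theorem 1

**Step 1: low regret yields a gradient estimate.** Let $F_0(x)=-|x-x_c|^2$, where $x_c$ is the centre of $D$. Choose $\delta>0$ so that every function within $C^2$ distance $2\delta$ of $F_0$ has an interior maximizer and Hessian between $-3I$ and $-I$.

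Fix a round $t_0$ and an integer $1\le\tau\le1/\epsilon$. Put $t=t_0+\tau$ and $F=f_{t_0}$. The *window* consists of the rounds $t_0<s<t$.

Write $\mathbb E'$ for expectation conditional on $\|F-F_0\|_{C^2}\le\delta$. By (F3) and stationarity, this event has a fixed positive probability, so $\mathbb E'X\le C\,\mathbb EX$ for $X\ge0$. We work on this event.

Let $z$ maximize $F$, and put $U_s=\|f_s-F\|_{C^2}$. Assumption 1 and (F2) give $\mathbb E'U_s^4\le C(\epsilon\tau)^2$ for $t_0<s\le t$. Also

$$\Delta_s(x)\ge f_s(z)-f_s(x)\ge\tfrac12|x-z|^2-CU_s|x-z|,$$

and hence

$$|x-z|^2\le C\big(\Delta_s(x)+U_s^2\big). \tag{4}$$

Define $\theta=\partial_1f_t(z)$ and $\hat\theta_a=-\partial_1F(x_{a,t})$. Since $\nabla F(z)=0$, the conditional law of $\theta$ given everything up to round $t_0$ is $\mathcal N(0,v)$, where

$$v=\kappa(1-\rho^{2\tau})\in[c\epsilon\tau,C\epsilon\tau].$$

With $x=x_{a,t}$ and $g=f_t-F$, we have

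$$\theta-\hat\theta_a=\partial_1f_t(x)+\partial_1g(z)-\partial_1g(x).$$

If $U_t\le\delta$, then $|\nabla f_t(x)|^2\le18\Delta_t(x)$, and (4) gives $(\theta-\hat\theta_a)^2\le C(\Delta_t(x)+U_t^4)$. If $U_t>\delta$, the same bound follows from $|\theta-\hat\theta_a|\le C(1+U_t)$. Thus

$$\ell_a:=\mathbb E'\min\{1,(\hat\theta_a-\theta)^2/v\}\le C\Big(\frac{\mathbb E\Delta_t(x_{a,t})}{\epsilon\tau}+\epsilon\tau\Big). \tag{5}$$

**Step 2: information about the gradient costs regret.** Condition on everything up to round $t_0$. For $s$ in the window, Gaussian regression gives $f_s=f_s^\perp+\theta u_s$, where the family $(f_s^\perp)$ is independent of $\theta$ and

$$u_s(x)=\frac{\rho^{t-s}(1-\rho^{2(s-t_0)})}{v}\,\partial_{z_1}k(x,z),\qquad |u_s(x)|\le C|x-z|.$$

Let $\mathcal K$ be generated by everything up to round $t_0$, the functions $f_s^\perp$, all random seeds of the protocol, and all coins of the channel. Given $\mathcal K$, we still have $\theta\sim\mathcal N(0,v)$. Moreover, all arms and packets in the window, and the arms $x_{a,t}$, are functions of the rewards previously observed in the window. Lemma 4 therefore applies conditionally on $\mathcal K$.

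The score is $\sum_bS_b$, where $S_b=\sigma^{-2}\sum_su_s(x_{b,s})\varsigma_{b,s}$. The summands are orthogonal martingale increments. By (4),

$$I_b:=\mathbb E'S_b^2\le C\sum_{t_0<s<t}\big(\mathbb E\Delta_s(x_{b,s})+\epsilon\tau\big). \tag{6}$$

**Step 3: three constraints.** First, let $\mathcal V$ contain all the variables. Lemma 4 gives

$$\tfrac18\le\ell_a+v\sum_bI_b. \tag{7}$$

Second, let $H_a$ be the probability, under the same conditioning as $\mathbb E'$, that $a$ receives a packet sent in the window. Consider a copy of $a$ with the same seeds and noise that receives no such packets. Stop the copy, with estimate zero, just before its sum $\sigma^{-2}\sum_su_s(x_s)^2$ would exceed $1/(16v)$. Lemma 4, with $u_i=0$ after stopping, shows that its expected loss is at least $1/16$.

The copy returns $\hat\theta_a$ unless the real agent receives a packet or the real agent's sum exceeds $1/(16v)$. The latter event has probability at most $16vI_a$ by Markov's inequality. Since the loss lies in $[0,1]$,

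$$\tfrac1{16}\le\ell_a+16vI_a+H_a. \tag{8}$$

Third, condition on $(\mathcal K,\theta)$, and let $\xi_b$ be agent $b$'s noise in the window. Let $\Pi$ record all packets sent in the window, together with the rewards of agent $a$. Then $S_b$ is a function of $(\xi_b,\Pi)$. Given $\xi_{-b}$, it is a sum of fewer than $\tau$ Gaussian martingale increments with bounded coefficients. Lemma 3 therefore applies with $\gamma=C\tau$.

The estimate $\hat\theta_a$ is measurable for $\mathcal V=\sigma(\mathcal K,\theta,\Pi)$, so Lemma 4 gives

$$\tfrac18\le\ell_a+vI_a+Cv\tau\,(L\,\mathbb E'K+\epsilon). \tag{9}$$

**Step 4: averaging.** Let $\langle\cdot\rangle$ be the limit superior of the average over agents $a$ and starting rounds $t_0<T$, as $T\to\infty$. This operation is subadditive. Put $r=\bar R$. From (5), (6) and the budget,

$$\langle\ell_a\rangle\le C\Big(\frac r{\epsilon\tau}+\epsilon\tau\Big),\qquad \langle vI_a\rangle\le C\epsilon\tau(\tau-1)(r+\epsilon\tau), \tag{10}$$

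$$\langle H_a\rangle\le\frac{C\tau N_{\rm in}}{t_g},\qquad \langle\mathbb E'K\rangle\le\frac{C\tau N}{t_g}. \tag{11}$$

We may assume $r\le c_1\epsilon^{1/3}$ for a small constant $c_1$, since otherwise the theorem holds. Take $\tau=\max\{1,\lceil Ar/\epsilon\rceil\}$. For a large constant $A$ and small $\epsilon_0$, we have $\epsilon\tau\le1$ and $\langle\ell_a\rangle\le1/64$.

If $\tau=1$, the window is empty and (7) is violated. Hence $r>\epsilon/A$, and so $\epsilon\tau\le2Ar$. Choosing $c_1$ small now gives

$$\langle vI_a\rangle\le Cr^3/\epsilon\le2^{-10}.$$

The term $Cv\tau\epsilon\le Cr^2$ in (9) is at most $1/64$. Averaging (7), (8) and (9) yields, respectively,

$$\frac{Nr^3}{\epsilon}\ge c,\qquad \langle H_a\rangle\ge\frac1{32},\qquad \frac{LNr^3}{\epsilon^2t_g}\ge c .$$

By (11), the middle inequality gives $r\ge c\epsilon t_g/N_{\rm in}$. Together with $r>\epsilon/A$, these bounds prove the first assertion.

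For a synchronous protocol, at most a fraction $\tau/t_g$ of the windows contain a gossip round. Thus $\langle H_a\rangle\le\tau/t_g$, and $r\ge c\epsilon t_g$. $\square$

### A.5 Theorem 2 (upper bound)

#### A.5.1 Regret and traffic of Algorithm 1

**Proposition 1.** *Under (1), every agent has $R_a\lesssim r$, and its long-run expected number of packets per round is*

$$\lesssim\frac1N\Big(\frac{\epsilon}{pr}+\frac{\epsilon^2}{r^3}\Big).$$

*If $r^3\ge3^d\epsilon$, an agent running the algorithm alone, with pooling omitted, also has regret $\lesssim r$.*

*Proof.* Fix a cycle. Its length is $\lesssim\tau_J$, and $\epsilon\tau_J\le2h_J^2$.

**Step 1: regularity of the reward.** For $j\ge1$, the functional $c_{j,z}$ annihilates polynomials of degree at most two. Taylor's theorem gives $|c_{j,z}(e^{i\langle\omega,\cdot\rangle})|\le C\min\{1,(h_j|\omega|)^3\}$. By the spectral representation and (F1),

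$$\operatorname{Var}c_{j,z}(f_t)\le C\int_0^{1/h_j}h_j^6u^5\cdot u^{-5}\,du\le Ch_j^5 .$$

The final bound also holds for $j=0$. Moreover, $f_t-f_s$ is a centred GP with kernel $2(1-\rho^{|t-s|})k$, and $1-\rho^{|t-s|}\le\epsilon|t-s|$.

Gaussian tail bounds and (F2) now show the following. Outside a negligible event, for all rounds $s,t$ of the cycle, all $j\ge0$ and all nodes $z$,

$$\|f_t\|_{C^2}\le L,\qquad \operatorname{Lip}(f_t-f_s)\lesssim h_J, \tag{12}$$

$$|c_{j,z}(f_t)|\le C(L+j)h_j^{5/2},\qquad |c_{j,z}(f_t-f_s)|\le C(L+j)\sqrt{\epsilon|t-s|}\,h_j^{5/2}. \tag{13}$$

The union bound over all levels converges because $\sum_j2^{dj}e^{-(L+j)^2/2}\le Ce^{-L^2/2}$. Since $\mathcal I_jf_t\to f_t$ uniformly, summing (2) over the finer levels gives

$$\operatorname{Lip}(f_t-\mathcal I_jf_t)\lesssim h_j^{3/2}\qquad(j\le J). \tag{14}$$

**Step 2: accuracy of the estimates.** The event that some agent misses all repetitions of some median is negligible. Until that happens, all agents hold the same estimates and compute the same active cubes and jobs.

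Condition on a reward sequence satisfying (12)–(13) and on the history before a level-$j$ epoch. The probes of that epoch are independent and, after centring, sub-Gaussian with scale $CL$. During the epoch and the subsequent use of its result, a coefficient drifts by

$$\lesssim\sqrt{\epsilon\tau_j}\,h_j^{5/2}\lesssim\sqrt r\,h_j=n_j^{-1/2}.$$

Outside a negligible event, each scout's sample mean is therefore within $\lesssim q_j^{-1/2}$ of the coefficient. Likewise, the average over scouts is within $\lesssim n_j^{-1/2}$. In particular, the inputs to pooling have empirical variance $V\lesssim1/q_j$, and their modulus is at most $CL^2$.

By Lemma 2 and Hoeffding's inequality for the median, pooling adds an error $\lesssim(q_jm_j)^{-1/2}+\epsilon^2\lesssim n_j^{-1/2}$, outside a negligible event.

A cycle produces at most $(N/\epsilon)^C$ estimates. Hence there is an event $\mathcal E$, with negligible complement, on which (12)–(14) hold, all agents agree, and every estimate in use at a time $t$ satisfies

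$$|\hat c_{j,z}-c_{j,z}(f_t)|\lesssim\sqrt r\,h_j .$$

For the analysis, extend $\hat f_j$ to a function $\tilde f_j$ on $D$ by using $c_{i,z}(f_t)$ at every untracked node of level $i\le j$. The added basis functions vanish on $D_j$, so $\tilde f_j=\hat f_j$ there. By (2), (14) and $\sqrt r=h_J^{3/2}$,

$$\operatorname{Lip}(\tilde f_j-f_t)\lesssim\sqrt r+h_j^{3/2}\lesssim h_j^{3/2}. \tag{15}$$

Combining this with (12), we can fix $\lambda=CL^C$ such that

$$\operatorname{Lip}(\tilde f_j-f_s)\le\lambda h_j\quad\text{for every round }s\text{ of the cycle.} \tag{16}$$

None of the preceding bounds depends on $\lambda$.

**Step 3: localization.** Work on $\mathcal E$. We claim that every constructed $D_j$ contains $x_s^*$ for all rounds $s$ of the cycle. This is clear for $j=0$.

Suppose it holds at level $j$, and take a child $Q$ of an active cube with $x_s^*\in Q$. We have $\partial_if_s(x_s^*)=0$ for each free coordinate of $Q$. By (16), the point $x_s^*$ passes both tests in (3). This proves the claim.

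Conversely, let $Q\in\mathcal Q_{j+1}$, and let $x\in Q$ pass (3). By (16) and the claim, $\Delta_s(x)\le2\sqrt d\lambda h_j$ and $|\partial_if_s(x)|\le2\lambda h_j$ for each free $i$. Using (12), we obtain two properties of every constructed level $j$ and every round $s$ of the cycle:

1. $\Delta_s\lesssim h_j$ at all points within distance $Ch_j$ of $D_j$.
2. At the centre of each cube in $\mathcal Q_j$, every free partial derivative of $f_s$ has modulus $\lesssim h_j$.

There are at most $Ch_j^{-e}$ level-$j$ cubes with exactly $e$ free coordinates. For a fixed round $s$, each has the second property with probability $\lesssim h_j^e$, by (F1). Taking $\mathcal Q_j$ to be empty if it is never constructed, we conclude that

$$\mathbb E\big[|\mathcal Q_j|\mathbf 1_{\mathcal E}\big]\lesssim1. \tag{17}$$

**Step 4: regret of the recommendation.** Suppose that $\mathcal E$ holds and the cycle does not abort. The recommendation $\hat x$ at time $t$ satisfies $\tilde f_J(\hat x)\ge\tilde f_J(x_t^*)$. By (15),

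$$\Delta_t(\hat x)\le\eta|\hat x-x_t^*|$$

for a deterministic $\eta\lesssim\sqrt r$. By Lemma 1, this case contributes $\lesssim r$ in expectation.

By (17) and Markov's inequality, the probability that $\mathcal E$ holds and the cycle aborts at level $j$ is $\lesssim r/h_j$. The recommendation then has gap $\lesssim h_j$. Summing over levels, aborts also contribute $\lesssim r$.

**Step 5: probes and packets.** On $\mathcal E$, a level-$j$ probe has gap $\lesssim h_j$. By (17), the team's expected probing regret per round is

$$\lesssim\sum_{j\le J}\frac{n_jh_j}{\tau_j}\lesssim\frac\epsilon{r^2}\le Nr .$$

Since $m_j\le1+n_j/\tau_j$, its expected number of packets per round is

$$\lesssim\sum_{j\le J}\frac{m_j+1/p}{\tau_j}\lesssim\frac{\epsilon}{pr}+\frac{\epsilon^2}{r^3}.$$

Off $\mathcal E$, each pull costs at most $2\|f_t\|_\infty$. The cap on $|\mathcal Q_j|$ limits traffic to $(N/\epsilon)^C/p$ packets per round, even if the agents disagree. As $\mathcal E^c$ is negligible, it contributes $O(\epsilon)$ regret per agent and round, by Cauchy–Schwarz, and $O(\epsilon/p)$ packets per round. Both contributions are absorbed in the bounds above.

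At most two cycles overlap, and cycles of the same parity have the same law up to relabelling. Rotating the labels thus gives each agent a share $1/N$ of the expected probing regret and traffic.

For a team of one, the feasibility check in Section 4.2 gives $m_j=1$. The same proof then applies without pooling. $\square$

#### A.5.2 Proof of Theorem 2

For a sufficiently large $\Lambda=CL^C$, put

$$r_0=\Lambda\Big[\epsilon+\frac{\epsilon t_g}{N_{\rm in}}+\Big(\frac{\epsilon(1+\epsilon t_g)}N\Big)^{1/3}\Big]. \tag{18}$$

If $r_0\le\epsilon^{1/3}$, run Algorithm 1 with $r=8^{-J}\in[r_0,8r_0)$. Condition (1) holds. Since $pN\ge N_{\rm in}$, Proposition 1 bounds each agent's packet rate by $1/t_g$ and its regret by $\lesssim r_0\lesssim\Phi$.

If $r_0>\epsilon^{1/3}$, then $\epsilon^{1/3}\lesssim\Phi$. Each agent runs the algorithm alone, with the smallest $r=8^{-J}$ satisfying $r^3\ge3^d\epsilon$, and sends nothing. Its regret is $\lesssim\epsilon^{1/3}\lesssim\Phi$. $\square$

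### A.6 Proof of Theorem 3

Take $r=r_0$ from (18). If $r>\epsilon^{1/3}$, the silent protocol above suffices. Otherwise put $\tau=\lceil r/\epsilon\rceil$ and $B=N/t_g$.

**Reduction to fixed nodes.** For the SE kernel with lengthscale $l$,

$$f_t(x)=w(x)\sum_{\alpha\in\mathbb N_0^d}\frac{Z_{t,\alpha}\,x^\alpha}{l^{|\alpha|}\sqrt{\alpha!}},\qquad w(x)=e^{-|x|^2/(2l^2)},$$

where the $Z_{t,\alpha}$ are independent standard normal variables for each fixed $t$. Outside a negligible event, $|Z_{t,\alpha}|\le L+|\alpha|$ for all $\alpha$. The terms with $\max_i\alpha_i>\lceil L\rceil$ then have total $C^1$ norm at most $C^L/\sqrt{\lceil L\rceil!}\le\epsilon$.

Use the tensor Chebyshev grid of degree $\lceil L\rceil$, which has $\lesssim1$ nodes. Interpolation on this grid maps nodal values in the maximum norm to $C^1(D)$ with operator norm $\lesssim1$. This follows from the logarithmic Lebesgue constant and Markov's inequality for derivatives of polynomials.

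Given estimates $\hat c_z$ at the nodes, let $\hat f$ be $w$ times the interpolant of $\hat c_z/w(z)$. Then

$$\operatorname{Lip}(\hat f-f_t)\lesssim\epsilon+\max_z|\hat c_z-f_t(z)|. \tag{19}$$

**Schedule.** Assign slot $i=0,1,\dots$ to agent $i\bmod N$ in round $1+\lfloor it_g/N\rfloor$. Each agent then has period exactly $t_g$.

Divide time into frames of $\tau$ rounds. A frame contains at least $\lfloor B\tau\rfloor$ consecutive slots, and $pB\tau\ge\Lambda$ by (18). Put

$$m=\min\{N,\lfloor B\tau\rfloor\},\qquad M=m\lfloor B\tau/m\rfloor\ge B\tau/2 .$$

The first $M$ slots of a frame belong to $m$ agents, equally many each, and $M\ge L^2/p$. A frame can therefore carry one exchange, with values updated when the frame ends.

**Measuring a node.** A measurement of node $z$ takes $G+1$ frames. During the first frame, each of the next frame's $m$ senders probes $z$ by playing it, independently in each round with probability

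$$\beta=\frac1{rm\tau}.$$

We have $\beta\le1$, because (18) gives

$$rm\tau\ge\min\Big\{\frac{Nr^2}{\epsilon},\ \frac{Nr^3}{2\epsilon^2t_g}\Big\}\ge1.$$

Each of these agents takes as input the sum of its probe rewards divided by $\beta\tau$. The remaining $G$ frames carry a run on these inputs.

Condition on a reward sequence with $\|f_s\|_\infty\le L$ in the probing frame. The inputs are independent. Their common mean is the frame average of $f_s(z)$, and their variances are $\lesssim1/(\beta\tau)=rm$. By Markov's inequality, with probability at least $0.9$:

* their average has error $\lesssim\sqrt r$;
* their empirical variance is $\lesssim rm$;
* their moduli satisfy the hypothesis of Lemma 2.

Any given agent thus learns the frame average to within $\lesssim\sqrt r$ with probability at least $0.6$.

**Regret.** A *sweep* measures every node $\lceil L^2\rceil$ times in succession and lasts $\lesssim\tau$ rounds. Each agent takes the median of its results at each node. During the next sweep, it plays a maximizer of its own $\hat f$ whenever it is not probing.

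Given the reward sequence, the measurements are independent. By (F2), outside a negligible event the rewards are bounded by $L$ and drift by $\lesssim\sqrt{\epsilon\tau}\lesssim\sqrt r$ over two sweeps. Hoeffding's inequality and (19) then give $\operatorname{Lip}(\hat f-f_t)\lesssim\sqrt r$ outside a negligible event. Lemma 1, with Cauchy–Schwarz on the exceptional event, bounds the expected regret of these plays by $\lesssim r$.

An agent is a sender in a long-run fraction at most $\min\{1,\tau/t_g\}\le2m/N$ of the frames. Its expected frequency of probing is consequently at most

$$\frac{2m\beta}N=\frac2{Nr\tau}\le\frac{2\epsilon}{Nr^2}\le2r .$$

The probing decisions are independent of the rewards, so each probe has expected cost at most $C$. Therefore $R_a\lesssim r\lesssim\Phi$.

**Tuple format.** Exchange frames contain no probes, and a sender knows its $O(L)$-bit message when the frame begins. It can write that message into the binary digits of its arm's first coordinate after position $\lceil\log_2(1/\epsilon)\rceil$, and then broadcast the tuple it has just observed. This moves the arm by at most $\epsilon$ and adds $O(\epsilon)$ expected regret per round. $\square$
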